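# Minimax Multi-Objective Neural Bandits with Residual Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective neural bandits fit one network per objective and act on a random scalarization of the predictions. A weighted average of independently perturbed rewards is much less noisy than each reward. We ask how much of this noise reduction reaches the regret, and answer the question for finite-width networks and every preference distribution. With two-layer ReLU networks of width $W$ on $\mathbb R^d$, noise level $v$, and a fixed number of arms, the minimax regret is $\widetilde\Theta((1+v\sqrt\Gamma)\sqrt{WdT})$, where $\Gamma$ is an explicit norm of the second moment of the preferences. For a fixed weight vector, $\sqrt\Gamma$ is its $\ell_{4/3}$ norm up to a logarithm. Averaging $m$ objectives therefore divides the noise term by $m^{1/4}$, rather than by $m^{1/2}$. The upper bound holds for arbitrary model classes and is attained by letting the models share their residuals. Separately trained models provably cannot match the prediction accuracy of this method.

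## 1 Introduction

Multi-objective multi-armed bandits describe sequential decisions that are judged by several rewards at once [Drugan and Nowe, 2013]. Random scalarization lets a user specify the relevant trade-offs through a distribution $p$ over weight vectors [Paria *et al.*, 2019]. Cheng et al. [2025] combined this idea with $m$ independently trained networks and obtained $\widetilde O(m\tilde d\sqrt T)$ regret in the neural tangent kernel (NTK) regime. Their rate does not distinguish between preference distributions.

There is a reason to expect the distribution to matter. If the objectives carry independent noise of level $v$, then the weighted reward $\boldsymbol\lambda^\top\boldsymbol r$ has noise of level only $v\|\boldsymbol\lambda\|_2$. For a fixed weight and a convex model class, such as a kernel ball, the weighted mean stays in the class, so the learner enjoys this reduction in full.

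Finite-width networks are different, because an average of $m$ networks is $m$ times as wide. Fitting the objectives separately keeps the models small, but their biases need not cancel. Fitting the average directly divides the variance by $m$, but multiplies the model size by $m$. Neither approach gains anything. This leads to our question:

*How much noise does random scalarization remove when each objective has its own network?*

We obtain the following results.

- We introduce the *effective variance* $\Gamma(p)$ and the algorithm MONeural-RS. For $K$ arms and any model class of log-size $D$, its regret is $\widetilde O((1+v\sqrt\Gamma)\sqrt{KDT})$. For classes of bounded eluder dimension, the leading term reduces to $v\sqrt{\Gamma KDT}$.
- We prove a lower bound for ReLU networks and **every** $p$. It matches up to logarithms for fixed $K$. It also matches in $K$ when $p$ is log-concave, which covers fixed weights and uniform distributions on convex regions of interest.
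- We show that separately trained predictors have cumulative squared scalarized error $\Omega(v^2Wd)$ whatever $p$ is, whereas residual sharing achieves $\widetilde O((1+v^2\Gamma)Wd)$.

| Method | Model class | Regret divided by $\sqrt{KDT}$ |
|---|---|---|
| SquareCB on the scalarized reward | Convex | $\widetilde O(1+vm^{-1/2})$ |
| SquareCB on the scalarized reward | General | $\widetilde O(\sqrt m+v)$ |
| SquareCB, one regressor per objective | General | $\widetilde O(1+v)$ |
| MONeural-RS **(this work)** | General | $\widetilde O(1+vm^{-1/4})$ |
| Lower bound **(this work)** | ReLU networks | $\widetilde\Omega(1+vm^{-1/4})$ |

Table 1: **Guarantees for equal weights on $m$ objectives.** The first three rows are direct applications of [Foster and Rakhlin, 2020].

## 2 Related Work

### 2.1 Neural Bandits

Zhou et al. [2020] analyzed very wide networks by linearization. For general classes, Foster and Rakhlin [2020] reduced contextual bandits to online regression, and Foster et al. [2020] expressed the reduction through a log-barrier, which we adapt. Russo and Van Roy [2013] introduced the eluder dimension. Jia et al. [2024] showed that this dimension controls whether low noise leads to low regret. The noise-free term in our lower bound is of this known type and goes back to apple tasting [Helmbold *et al.*, 2000].

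### 2.2 Multi-Objective Bandits

Regression oracles were extended to vector outcomes by Do et al. [2023] and Slivkins et al. [2023]. Wang et al. [2021] studied decomposed feedback for Gaussian processes. In supervised multi-objective learning, Wegel et al. [2025a; 2025b] fit each objective separately and combine the fits afterwards. For general classes with equal weights, we know of no earlier guarantee better than the third row of Table 1.

The closest statistical phenomenon is the elbow at sparsity $\sqrt m$ in estimating sums of sparse Gaussian means [Collier *et al.*, 2017; Collier and Dalalyan, 2019]. Our log-concave lower bound uses the mixture argument of that literature. The upper bound for arbitrary classes and the lower bound for arbitrary $p$ need different arguments. Residual sharing resembles backfitting [Buja *et al.*, 1989], and the aim of decorrelating errors is suggested by correlation rounding [Raghavendra and Tan, 2012]. Theorem 4 uses a bias–variance argument in the style of [Derumigny and Schmidt-Hieber, 2023].

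## 3 Problem Setting

**Model:** In round $t\in[T]$, the learner sees contexts $\mathbf x_{t,1},\dots,\mathbf x_{t,K}$, where $K\ge2$. They may depend on the past. It also sees a fresh independent weight $\boldsymbol\lambda_t\sim p$, where $p$ is a known distribution on the simplex of $\mathbb R^m$. It then selects an arm $a_t$.

**Rewards:** The feedback is $\boldsymbol r_t=\boldsymbol h(\mathbf x_{t,a_t})+\boldsymbol\xi_t$, where $\boldsymbol h=(h^1,\dots,h^m)$ takes values in $[0,1]^m$.

**Assumption 1.** *Given everything up to and including $a_t$, we have $\mathbb E\exp(\boldsymbol u^\top\boldsymbol\xi_t)\le\exp(v^2\|\boldsymbol u\|_2^2/2)$ for all $\boldsymbol u$.*

Independent $v$-sub-Gaussian coordinates satisfy this assumption.

**Performance Metric:** We use the regret of [Cheng *et al.*, 2025] with linear scalarization,
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Big[\max_a\boldsymbol\lambda_t^\top\boldsymbol h(\mathbf x_{t,a})-\boldsymbol\lambda_t^\top\boldsymbol h(\mathbf x_{t,a_t})\Big].$$

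**Reward Approximation:** The upper bound needs only a finite approximating class.

**Assumption 2.** *The learner knows a finite class $\mathcal F$ of $[0,1]$-valued functions that contains, for each $i$, some $g^i$ with $\|g^i-h^i\|_\infty\le1/T$. We set $D=\log|\mathcal F|+3$.*

Our main example is the class $\mathcal G$ of networks on the unit sphere of $\mathbb R^d$,
$$\mathbf x\mapsto\operatorname{clip}_{[0,1]}\sum_{j=1}^Wc_j\max\{\boldsymbol w_j^\top\mathbf x,0\},\qquad|c_j|\le1,\quad\|\boldsymbol w_j\|_\infty\le T^2.$$
Moving each parameter by at most $\delta$ changes the output by at most $W\sqrt d(T^2+1)\delta$. A parameter grid therefore gives $D=O(Wd\log(WdT))$.

**Notation:** Let $\bar{\boldsymbol\lambda}=\mathbb E\boldsymbol\lambda$, $\mathbf M=\mathbb E\boldsymbol\lambda\boldsymbol\lambda^\top$, and $\ell=\log_2(8m)$. Objectives with $\bar\lambda_i=0$ are discarded. We write $\mathbf A_i$ for the $i$-th row of $\mathbf A$, $\|\boldsymbol e\|_{\mathbf A}^2=\boldsymbol e^\top\mathbf A\boldsymbol e$, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

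## 4 Multi-Objective Neural Bandits with Residual Sharing (MONeural-RS)

### 4.1 Learning Algorithm

**Definition 1.** *The effective variance of $p$ is*
$$\Gamma=\max\{\langle\mathbf M,\mathbf C\rangle:\ \mathbf C=\mathbf C^\top,\ \|\mathbf C_i\|_2\le1\text{ for all }i\}.$$

Informally, $\mathbf C$ represents the normalized second moment of the prediction errors. Separate training controls its diagonal, and joint training can control its rows. We always have $m^{-1/2}\le\Gamma\le1$ (Section 6). The following duality supplies both the algorithm and the hard instance.

**Lemma 1.** *There are $\mu_1,\dots,\mu_m>0$ with $\sum_i\mu_i=\Gamma$ such that the matrix $C_{ij}=2M_{ij}/(\mu_i+\mu_j)$ is positive semidefinite, has rows of unit norm, and satisfies $\langle\mathbf M,\mathbf C\rangle=\Gamma$.*

Group the objectives by the value of $\lfloor\log_2(1+m\mu_i/\Gamma)\rfloor$. Obtain $\mathbf A$ from $\mathbf M$ by zeroing all entries between different groups. With $\bar v=\max\{v,1\}$, define
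$$\eta=\frac1{8\bar v^2},\qquad\nu_i=\|\mathbf A_i\|_2+\eta\bar\lambda_i,\qquad\mathbf B=\operatorname{diag}(\boldsymbol\nu)^{-1}\mathbf A.$$
Each model is trained by exponential weights [Cesa-Bianchi and Lugosi, 2006]. Its target is its own reward plus a combination of all the residuals, with coefficients from $\mathbf B$.

Arms are drawn from a randomized rule $\pi(a\mid\boldsymbol\lambda)$ with marginal $\bar\pi(a)=\mathbb E_{\boldsymbol\lambda}\pi(a\mid\boldsymbol\lambda)$. Given predictions $\hat{\boldsymbol y}_a\in\mathbb R^m$, the rule maximizes
$$\widehat{\mathcal V}(\pi)+\frac1{2\gamma}\sum_a\log\bar\pi(a),\qquad\widehat{\mathcal V}(\pi)=\mathbb E_{\boldsymbol\lambda}\sum_a\pi(a\mid\boldsymbol\lambda)\boldsymbol\lambda^\top\hat{\boldsymbol y}_a.\tag{1}$$
A maximizer exists because the attainable pairs $(\widehat{\mathcal V}(\pi),\bar\pi)$ form a compact convex set.

**Algorithm 1** MONeural-RS

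*Input:* $p$, $\mathcal F$, $v$, and exploration parameter $\gamma$.

*Initialization:* $q_1^i$ is uniform on $\mathcal F$ for each $i\in[m]$.

For $t=1,\dots,T$:

1. Predict $\hat y^i_{t,a}=\sum_fq_t^i(f)f(\mathbf x_{t,a})$ for all $i$ and $a$.
2. Compute $\pi_t$ from (1), pull $a_t\sim\pi_t(\cdot\mid\boldsymbol\lambda_t)$, and observe $\boldsymbol r_t$.
3. Share residuals: $\tilde{\boldsymbol r}_t=\boldsymbol r_t+\mathbf B(\boldsymbol r_t-\hat{\boldsymbol y}_{t,a_t})$.
4. Update $q^i_{t+1}(f)\propto q_t^i(f)\exp(-\eta(f(\mathbf x_{t,a_t})-\tilde r_t^i)^2)$.

### 4.2 Theoretical Analysis

The proofs for this section are in Appendix A. The central step is a bound on the scalarized prediction error.

**Lemma 2.** *Under Assumptions 1 and 2, and for any way of choosing arms, Steps 1, 3 and 4 guarantee*
$$\mathbb E\sum_t\|\hat{\boldsymbol y}_{t,a_t}-\boldsymbol g(\mathbf x_{t,a_t})\|_{\mathbf M}^2\le\mathcal E:=\ell(1+16\bar v^2\Gamma)D.$$

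**Theorem 1.** *Under Assumptions 1 and 2, MONeural-RS with $\gamma=\sqrt{KT/\mathcal E}$ satisfies*
$$\mathcal R_T\le2\sqrt{KT\mathcal E}+2\lesssim(1+v\sqrt\Gamma)\sqrt{\ell KDT}.$$

The noise-free term is necessary for $\mathcal G$, but it becomes lower order for classes of small eluder dimension.

**Theorem 2.** *Suppose also that every $h^i\in\mathcal F$. Let $d_E$ be the eluder dimension of $\mathcal F$ at scale $v\sqrt\Gamma$. A variant of MONeural-RS with forced exploration satisfies*
$$\mathcal R_T\lesssim v\sqrt{\Gamma\ell KDT}+m^{3/2}d_E\log(2m|\mathcal F|T)+1.$$

**Remark 1.** Theorem 2 improves the leading term at every noise level, while Theorem 1 gains most when $v$ is large. Rare events such as purchases are a natural example. Suppose the rewards $r^i=\beta^{-1}\mathrm{Bernoulli}(\beta h^i)$ are independent. Then the inequality in Assumption 1 holds with $v^2=2/\beta$ for $\|\boldsymbol u\|_2\le4\eta$, which is all that Theorem 1 uses. With equal weights and $\beta=1/m$, the dependence on $m$ falls from $m^{1/2}$ to $m^{1/4}$.

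## 5 Lower Bounds

Throughout this section, $\boldsymbol\xi_t\sim\mathcal N(\mathbf 0,v^2\mathbf I)$ with $v>0$, and $d\ge3$. The proofs are in Appendix B.

### 5.1 Arbitrary Algorithms

**Theorem 3.** *There is a universal $C_0$ such that the following holds whenever $W\ge C_0\log(mT)$ and $T\ge C_0(1+v^2)\ell^2\sqrt m\,KWd$. For every $p$ and every algorithm, there are a fixed context sequence and $h^1,\dots,h^m\in\mathcal G$ with*
$$\mathcal R_T\gtrsim\sqrt{KWdT}+\ell^{-3/2}\,v\sqrt{\Gamma WdT}.$$
*If $p$ is log-concave, the second term can be replaced by $\ell^{-1/2}\,v\sqrt{\Gamma KWdT}$.*

**Remark 2.** For fixed $K$, Theorems 1 and 3 show that the minimax regret depends on $p$ only through $\Gamma$, up to logarithms. The instances for the noise terms lie in a finite class of log-size $O(Wd\log(mK))$ on $O(\sqrt mKWd)$ contexts. The number of contexts bounds the eluder dimension, so the leading term of Theorem 2 is optimal in the same sense.

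### 5.2 Separate Training

Call predictors *separately trained* if those for objective $i$ use only the contexts, the $i$-th rewards, and private randomness.

**Theorem 4.** *Let $W\ge6$ and $T\ge(1+4v^2)mWd$. There is a fixed sequence $\mathbf x_1,\dots,\mathbf x_T$ of observed contexts such that, for every $p$ and all separately trained predictors $\hat{\boldsymbol y}_t$, some $h^1,\dots,h^m\in\mathcal G$ satisfy*
$$\mathbb E\sum_t\|\hat{\boldsymbol y}_t-\boldsymbol h(\mathbf x_t)\|_{\mathbf M}^2\gtrsim v^2Wd.$$

**Remark 3.** Lemma 2 improves on this by a factor of up to $\sqrt m$, ignoring logarithms. Joint training helps even though the objectives share no parameters and their noises are independent.

## 6 Examples of Preference Distributions

**Proposition 1.** *The function $\Gamma$ is convex in $p$ and has the following properties.*

1. *$\max\{\operatorname{tr}\mathbf M,m^{-1/2}\}\le\Gamma\le\sum_i\|\mathbf M_i\|_2\le1$.*
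2. *If $p$ is invariant under permutations, then $\Gamma\asymp\mathbb E\|\boldsymbol\lambda\|_2^2+m^{-1/2}$.*
3. *If $p$ is log-concave and $\bar\lambda_1\ge\dots\ge\bar\lambda_m$, then $\Gamma\asymp\sum_j\sqrt j\,\bar\lambda_j^2$. This sum lies between $\ell^{-1/2}\|\bar{\boldsymbol\lambda}\|_{4/3}^2$ and $\|\bar{\boldsymbol\lambda}\|_{4/3}^2$.*

The proof is in Appendix C.

| Preferences | Noise of the scalarized reward | Noise factor $v\sqrt\Gamma$ in the regret |
|---|---|---|
| Uniform on the simplex | $vm^{-1/2}$ | $vm^{-1/4}$ |
| Equal weights on $j$ fixed objectives | $vj^{-1/2}$ | $vj^{-1/4}$ |
| Equal weights on $j$ random objectives | $vj^{-1/2}$ | $v(j^{-1/2}+m^{-1/4})$ |

Table 2: **Three preference distributions**, up to constants.

The last two rows show a statistical benefit of randomizing the scalarization. For $j\le\sqrt m$, random preferences receive the full noise reduction, although no single weight vector in their support does.

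## 7 Conclusions

For finite-width networks, linear random scalarization multiplies the noise term of the minimax regret by $\sqrt\Gamma$, up to logarithms. For a fixed weight, this is the $\ell_{4/3}$ norm, which lies between the $\ell_2$ norm of convex classes and the $\ell_1$ norm of separate training. A linear change to the training targets attains it.

**Limitation and future work.** The results concern linear scalarization. They are stated in terms of parameter count and do not replace NTK bounds for very wide networks. For $p$ that is not log-concave, a factor of $\sqrt K$ remains between the noise terms of the two bounds. Theorem 4 concerns prediction error rather than regret. Finally, MONeural-RS enumerates $\mathcal F$, and we do not know whether gradient descent on the shared targets attains the same rate.

## References

[Buja *et al.*, 1989] A. Buja, T. Hastie, and R. Tibshirani. Linear smoothers and additive models. *Annals of Statistics*.

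[Cesa-Bianchi and Lugosi, 2006] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press.

[Cheng *et al.*, 2025] J. Cheng, B. Xue, C. Lu, Z. Cui, and Q. Zhang. Multi-objective neural bandits with random scalarization. *IJCAI*.

[Collier *et al.*, 2017] O. Collier, L. Comminges, and A. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*.

[Collier and Dalalyan, 2019] O. Collier and A. Dalalyan. Multidimensional linear functional estimation in sparse Gaussian models and robust estimation of the mean. *Electronic Journal of Statistics*.

[Derumigny and Schmidt-Hieber, 2023] A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Annals of Statistics*.

[Do *et al.*, 2023] V. Do, E. Dohmatob, M. Pirotta, A. Lazaric, and N. Usunier. Contextual bandits with concave rewards, and an application to fair ranking. *ICLR*.

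[Drugan and Nowe, 2013] M. Drugan and A. Nowe. Designing multi-objective multi-armed bandits algorithms: A study. *IJCNN*.

[Foster and Rakhlin, 2020] D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

[Foster *et al.*, 2020] D. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*.

[Helmbold *et al.*, 2000] D. Helmbold, N. Littlestone, and P. Long. Apple tasting. *Information and Computation*.

[Jia *et al.*, 2024] Z. Jia, J. Qian, A. Rakhlin, and C.-Y. Wei. How does variance shape the regret in contextual bandits? *NeurIPS*.

[Karlin *et al.*, 1961] S. Karlin, F. Proschan, and R. Barlow. Moment inequalities of Pólya frequency functions. *Pacific Journal of Mathematics*.

[Lovász and Vempala, 2007] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*.

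[Paria *et al.*, 2019] B. Paria, K. Kandasamy, and B. Póczos. A flexible framework for multi-objective Bayesian optimization using random scalarizations. *UAI*.

[Raghavendra and Tan, 2012] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

[Russo and Van Roy, 2013] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.

[Slivkins *et al.*, 2023] A. Slivkins, X. Zhou, K. Sankararaman, and D. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. arXiv:2211.07484.

[Wang *et al.*, 2021] K. Wang, B. Wilder, S. Suen, B. Dilkina, and M. Tambe. Harnessing heterogeneity: Learning from decomposed feedback in Bayesian modeling. arXiv:2107.03003.

[Wegel *et al.*, 2025a] T. Wegel, F. Kovačević, A. Ţifrea, and F. Yang. Learning Pareto manifolds in high dimensions: How can regularization help? *AISTATS*.

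[Wegel *et al.*, 2025b] T. Wegel, G. So, J. Park, and F. Yang. On the sample complexity of semi-supervised multi-objective learning. arXiv:2508.17152.

[Zhou *et al.*, 2020] D. Zhou, L. Li, and Q. Gu. Neural contextual bandits with UCB-based exploration. *ICML*.

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

The function
$$\Phi(\boldsymbol\mu)=\sum_i\mu_i+\sum_{i,j}\frac{2M_{ij}^2}{\mu_i+\mu_j}$$
is at least $\mu_i+M_{ii}^2/\mu_i$ for each $i$, so it has a minimizer in $(0,\infty)^m$. There, $0=\partial_i\Phi=1-\|\mathbf C_i\|_2^2$. Moreover,
$$\mathbf C=2\int_0^\infty e^{-x\operatorname{diag}(\boldsymbol\mu)}\mathbf Me^{-x\operatorname{diag}(\boldsymbol\mu)}\,dx\succeq0.$$
For any feasible $\mathbf C'$ in Definition 1, symmetry and Cauchy–Schwarz give $\langle\mathbf M,\mathbf C'\rangle=\sum_i\mu_i\sum_jC_{ij}C'_{ij}\le\sum_i\mu_i$. Equality holds at $\mathbf C'=\mathbf C$. ∎

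### A.2 Proof of Lemma 2

We first check that
$$\mathbf M\preceq\ell\mathbf A,\qquad\sum_i\|\mathbf A_i\|_2\le3\Gamma,\qquad0\preceq\mathbf A\preceq\operatorname{diag}(\boldsymbol\nu)/\eta.\tag{2}$$
There are at most $\ell$ groups, so the first claim is Cauchy–Schwarz. Within a group, the numbers $\mu_i+\Gamma/m$ differ by a factor of at most two. Hence $0\le A_{ij}\le\frac32(\mu_i+\Gamma/m)C_{ij}$, which gives the second claim. Finally, $\mathbf A$ consists of principal blocks of $\mathbf M$, and its nonnegative entries have row sums at most $\bar\lambda_i$. Diagonal dominance gives $0\preceq\mathbf A\preceq\operatorname{diag}(\bar{\boldsymbol\lambda})$, which implies the third claim.

Fix a round and condition on everything up to $a_t$. Let $\mathbf x=\mathbf x_{t,a_t}$ and
$$\boldsymbol e=\hat{\boldsymbol y}_{t,a_t}-\boldsymbol g(\mathbf x),\qquad\boldsymbol\psi=\mathbf B\boldsymbol e,\qquad\boldsymbol\zeta=(\mathbf I+\mathbf B)(\boldsymbol r_t-\boldsymbol g(\mathbf x)).$$
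Then $\tilde{\boldsymbol r}_t-\boldsymbol g(\mathbf x)=\boldsymbol\zeta-\boldsymbol\psi$. Fix $i$ and put $\phi_f=f(\mathbf x)-g^i(\mathbf x)$. The update gives
$$\log\frac{q_{t+1}^i(g^i)}{q_t^i(g^i)}=-\log\sum_fq_t^i(f)\exp\big(-\eta\phi_f^2-2\eta\phi_f\psi_i+2\eta\phi_f\zeta_i\big).$$

By construction, $\|\mathbf B_i\|_2\le1$ and $\|\mathbf B_i\|_1\le1/\eta$. The vector $2\eta\phi_f(\mathbf I+\mathbf B)_i$ therefore has $\ell_2$ norm at most $4\eta|\phi_f|$ and $\ell_1$ norm at most $3$. Assumptions 1 and 2 yield
$$\mathbb E\exp(2\eta\phi_f\zeta_i)\le\exp(8\eta^2v^2\phi_f^2+3/T)\le\exp(\eta\phi_f^2+3/T).$$
Under $q_t^i$, the variable $\phi_f$ has mean $e_i$ and lies in an interval of length one. Jensen's inequality followed by Hoeffding's lemma gives
$$\mathbb E\log\frac{q_{t+1}^i(g^i)}{q_t^i(g^i)}\ge-\log\sum_fq_t^i(f)\exp(-2\eta\phi_f\psi_i)-\frac3T\ge2\eta e_i\psi_i-\frac{\eta^2\psi_i^2}2-\frac3T.$$
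The logarithms telescope to at most $\log|\mathcal F|$, so
$$\mathbb E\sum_t\Big(2e_{t,i}\psi_{t,i}-\frac\eta2\psi_{t,i}^2\Big)\le\frac D\eta.$$

Multiply by $\nu_i$ and sum over $i$. We have $\sum_i\nu_ie_i\psi_i=\|\boldsymbol e\|_{\mathbf A}^2$. By the third claim in (2),
$$\eta\sum_i\nu_i\psi_i^2=\eta\,\boldsymbol e^\top\mathbf A\operatorname{diag}(\boldsymbol\nu)^{-1}\mathbf A\boldsymbol e\le\|\boldsymbol e\|_{\mathbf A}^2.$$
Thus $\frac32\mathbb E\sum_t\|\boldsymbol e_t\|_{\mathbf A}^2\le D\sum_i\nu_i/\eta\le(1+24\bar v^2\Gamma)D$. Applying $\mathbf M\preceq\ell\mathbf A$ completes the proof. ∎

### A.3 Proof of Theorem 1

Fix a round and condition on the past and the contexts. Define $\mathcal V$ as $\widehat{\mathcal V}$, with $\boldsymbol g(\mathbf x_{t,a})$ in place of $\hat{\boldsymbol y}_{t,a}$. Let $\boldsymbol e_a=\hat{\boldsymbol y}_{t,a}-\boldsymbol g(\mathbf x_{t,a})$ and $H=\sum_a\bar\pi_t(a)\|\boldsymbol e_a\|_{\mathbf M}^2$. For any rule $\pi$, Cauchy–Schwarz over $\boldsymbol\lambda$ and $\pi^2\le\pi$ give
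$$|\mathcal V(\pi)-\widehat{\mathcal V}(\pi)|\le\sum_a\sqrt{\bar\pi(a)}\,\|\boldsymbol e_a\|_{\mathbf M}\le\frac1{2\gamma}\sum_a\frac{\bar\pi(a)}{\bar\pi_t(a)}+\frac{\gamma H}2.$$
First-order optimality in (1) gives
$$\widehat{\mathcal V}(\pi)-\widehat{\mathcal V}(\pi_t)+\frac1{2\gamma}\sum_a\frac{\bar\pi(a)}{\bar\pi_t(a)}\le\frac K{2\gamma}.$$
Using the first display for both $\pi$ and $\pi_t$, we obtain $\mathcal V(\pi)-\mathcal V(\pi_t)\le K/\gamma+\gamma H$. The quantity $H$ is the conditional expectation of the summand in Lemma 2. Replacing $\boldsymbol g$ by $\boldsymbol h$ costs at most $2/T$ per round. Hence $\mathcal R_T\le KT/\gamma+\gamma\mathcal E+2$. ∎

### A.4 Proof of Theorem 2

Let $b=v\sqrt\Gamma$, $\delta=1/(2mT)$, and $\beta=8v^2\log(|\mathcal F|/\delta)$. Let $\mathcal F_t^i$ contain the functions whose summed squared distance on past played contexts from the least-squares fit of objective $i$ is at most $\beta$. Its width at a context is the range of its values there. Propositions 2 and 3 of [Russo and Van Roy, 2013] give two facts for each $i$:

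- With probability at least $1-2\delta$, we have $h^i\in\mathcal F_t^i$ for all $t$.
- The width of $\mathcal F_t^i$ at the played context exceeds $b$ in at most $(4\beta/b^2+1)d_E$ rounds.

Whenever some arm has width greater than $b$ for some objective, pull it. As $\Gamma\ge m^{-1/2}$, the cost of these rounds is within the second term of the theorem.

In the other rounds, let $L_t^i(\mathbf x)=\min_{f\in\mathcal F_t^i}f(\mathbf x)$. Run Steps 1, 3 and 4 with function values $\operatorname{clip}_{[0,1]}((f-L_t^i)/b)$, rewards $(r_t^i-L_t^i)/b$, and noise level $v/b=\Gamma^{-1/2}\ge1$. Add $L_t^i/b$ back to the predictions before using (1).

The proof of Lemma 2 allows function values that vary predictably with $t$ and $i$, and skipping a round does not depend on $\boldsymbol\lambda_t$. So A.2 and A.3 apply until the first round in which some $h^i\notin\mathcal F_t^i$, which is a predictable time. In the original units, these rounds cost at most $2b\sqrt{17\ell KDT}$. Failure has probability at most $1/T$ and costs at most $T$. ∎

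## B Proofs of the Lower Bounds

### B.1 Reduction to a Single Site

Put $k=\lfloor(W-2)/4\rfloor$ and $P=k\lfloor d/3\rfloor\asymp Wd$. A *site* is a non-contextual $K$-armed problem with parameters $b\le1/4$ and $\tau\le1$. Arm 1 has mean $\frac12\mathbf 1$, and each arm $a\ge2$ has mean
$$\tfrac12\mathbf 1+b(\boldsymbol u_a-\tau\mathbf 1),\qquad\boldsymbol u_a\in\{-1,0,1\}^m.$$
A nonzero entry of $\boldsymbol u_a$ is a *spike*. For an integer $s\ge1$, a prior on sites is *$s$-sparse* if each objective has at most one spike, and has one with probability at most $1/s$.

**Lemma 3.** *Let $sPK\le T$ and $n=\lfloor T/(sP)\rfloor$. Suppose an $s$-sparse prior forces Bayesian regret at least $\rho$ in $n$ rounds. Then every algorithm has $\mathcal R_T\ge sP\rho-2bTmd\,e^{-k/3}$ on some instance in $\mathcal G$.*

*Proof.* Draw $sP$ independent sites and present each for $n$ consecutive rounds. Data from other sites act as independent randomization, so the Bayesian regret is at least $sP\rho$.

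Split the input coordinates into $\lfloor d/3\rfloor$ triples and assign $sk$ sites to each. Within a triple, use $n'=sk(K-1)+1\le T$ equally spaced points $(\cos\varphi,\sin\varphi,1)/\sqrt2$. One point serves as arm 1 of all these sites. With $\delta=2\pi/n'$, the neuron with weights
$$\frac{\sqrt2}{1-\cos\delta}(\cos\varphi,\sin\varphi,-\cos\delta)$$
equals one at the point $\varphi$ and zero at the other points. Its weights are at most $T^2$ in absolute value, since $1-\cos\delta\ge8/n'^2$.

One neuron produces the constant $\frac12-b\tau$, and one corrects the value at arm 1. A further $2k$ neurons with positive output weights and $2k$ with negative output weights produce any pattern of at most $2k$ spikes. The same $4k+2$ neurons serve all triples, because the triples have disjoint supports.

By Chernoff's bound, some objective has more than $2k$ spikes in some triple with probability at most $md\,e^{-k/3}$. The regret on that event is at most $2bT$. ∎

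In each application below, $\rho\gtrsim b/m^2$. The condition on $W$ then makes the subtracted term at most $sP\rho/2$. It suffices to prove each term of Theorem 3 separately.

### B.2 The Noise Term for Every Preference Distribution

The prior will correlate the spikes according to one spectral band of the matrix $\mathbf C$ from Lemma 1. The offset $\tau$ makes exploration costly, which is needed when the relevant preferences are rare.

**Step 1: choose the sparsity.** The eigenvalues of $\mathbf C$ lie in $[0,\sqrt m]$. For $s=1,2,4,\dots$ below $\sqrt m$, let $\boldsymbol\Pi_s$ project onto its eigenspaces with eigenvalues in $(s,2s]$. Then $\mathbf C\preceq\mathbf I+2\sum_ss\boldsymbol\Pi_s$. Also $s^2\boldsymbol\Pi_s\preceq\mathbf C^2$, so $(\boldsymbol\Pi_s)_{ii}\le s^{-2}$.

Among $(1,\mathbf I)$ and the pairs $(s,\boldsymbol\Pi_s)$, choose $(s,\boldsymbol\Pi)$ to maximize $s\langle\mathbf M,\boldsymbol\Pi\rangle$. Set $\mathbf Q=\boldsymbol\Pi+\operatorname{diag}(s^{-2}-\Pi_{ii})$ and $V=\langle\mathbf M,\mathbf Q\rangle=\mathbb E\|\boldsymbol\lambda\|_{\mathbf Q}^2$. Then
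$$Q_{ii}=s^{-2},\qquad0\preceq\mathbf Q\preceq2\mathbf I,\qquad sV\ge\max\{\operatorname{tr}\mathbf M,\Gamma/\ell\}.\tag{3}$$

**Step 2: choose the preferences.** Call $\boldsymbol\lambda$ *regular* if $\|\boldsymbol\lambda\|_{\mathbf Q}^2\ge\|\boldsymbol\lambda\|_2^2/(2s)$. By (3), regular vectors contribute at least $V/2$ to $V$. For them, $\|\boldsymbol\lambda\|_{\mathbf Q}^2$ lies in $[1/(2sm),s^{-2}]$, which is covered by at most $\ell$ dyadic intervals.

Hence there is $\theta\ge1/(2m)$ such that the set $\Lambda_0$ of regular vectors with $\theta^2\le\|\boldsymbol\lambda\|_{\mathbf Q}^2<2\theta^2$ has probability $p_0$ satisfying
$$\theta^2p_0\ge\frac V{4\ell},\qquad p_0\ge\frac s{4\ell^2\sqrt m}.\tag{4}$$
The second inequality follows from the first, using $\theta\le1/s$, (3), and $\Gamma\ge m^{-1/2}$. Set
$$\tau=\theta/6,\qquad n_0=\lfloor np_0\rfloor,\qquad\epsilon=c_1/\ell,\qquad b=v\sqrt{\epsilon/n_0},$$
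where $c_1\le1/4$ is a small universal constant. By (4) and the condition on $T$, we have $n_0\ge1$ and $b\le1/4$.

**Step 3: define the prior.** Draw $\boldsymbol z\sim\mathcal N(\mathbf 0,\mathbf Q)$ and let $\bar u_i=\operatorname{clip}_{[-1,1]}z_i$. Given $\boldsymbol z$, independently set $u_i=\operatorname{sign}(z_i)$ with probability $|\bar u_i|$, and $u_i=0$ otherwise. Arm 2 receives $\boldsymbol u$, and the other arms have no spikes. The prior is $s$-sparse because $\mathbb E|z_i|\le1/s$.

Fix $\boldsymbol\lambda$ and write $X=\boldsymbol\lambda^\top\boldsymbol u$, $Z=\boldsymbol\lambda^\top\boldsymbol z$, and $\sigma=\|\boldsymbol\lambda\|_{\mathbf Q}$. The Gaussian Poincaré inequality and (3) give
$$\mathbb E(\boldsymbol\lambda^\top(\boldsymbol z-\bar{\boldsymbol u}))^2\le2\sum_i\lambda_i^2\Pr(|z_i|>1)\le2\|\boldsymbol\lambda\|_2^2/s^2.$$
Rounding adds variance at most $\|\boldsymbol\lambda\|_2^2/s$. Therefore
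$$\mathbb EX^2\le2\sigma^2+5\|\boldsymbol\lambda\|_2^2/s.\tag{5}$$
The right side averages to at most $7V$ under $p$, and is at most $12\sigma^2$ for regular $\boldsymbol\lambda$.

All $z_i$ have the same variance, so Gaussian integration by parts gives $\mathbb E[XZ]=\Pr(|z_1|\le1)\sigma^2\ge\frac23\sigma^2$. For regular $\boldsymbol\lambda$, splitting at $|X|=\sigma/3$ and applying Hölder's inequality yields
$$\tfrac23\sigma^2\le\tfrac13\sigma^2+(12\sigma^2)^{1/2}(3\sigma^4)^{1/4}\Pr(|X|\ge\sigma/3)^{1/4}.$$
Since $X$ is symmetric,
$$\Pr(\boldsymbol\lambda^\top\boldsymbol u\ge2\tau)\ge c_0:=10^{-5}\qquad\text{for every }\boldsymbol\lambda\in\Lambda_0.\tag{6}$$

**Step 4: the first $n_0$ samples reveal little.** A sufficient statistic for the first $n_0$ rewards of arm 2 is $Y\sim\mathcal N(\boldsymbol u,\mathbf I/\epsilon)$. For a bounded function $f$, let $F(\boldsymbol u)=\mathbb E[f(Y)\mid\boldsymbol u]$. Let $\Delta_i(\boldsymbol u)$ be the largest absolute change in $F$ caused by changing $u_i$ within $\{-1,0,1\}$, and let $L_i$ be the likelihood ratio of that change.

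Given $\boldsymbol u$, the variables $L_i-1$ are independent and centered, with variances at most $e^{4\epsilon}-1\le8\epsilon$. Since $\Delta_i=|\mathbb E[(f-F)(L_i-1)\mid\boldsymbol u]|$, Bessel's inequality gives
$$\sum_i\Delta_i^2\le8\epsilon\operatorname{Var}(f\mid\boldsymbol u).$$
The Efron–Stein inequality gives $\mathbb E\operatorname{Var}(F\mid\boldsymbol z)\le\frac12\mathbb E\sum_i\Delta_i^2$. The Lipschitz function $\Psi(\boldsymbol z)=\mathbb E[F\mid\boldsymbol z]$ satisfies $|\partial_i\Psi|\le2\mathbb E[\Delta_i\mid\boldsymbol z]$ almost surely. By the Gaussian Poincaré inequality, $\operatorname{Var}\Psi\le8\mathbb E\sum_i\Delta_i^2$. Together, these give $\operatorname{Var}F\le72\epsilon\operatorname{Var}f$.

Take $f=\boldsymbol\lambda^\top\hat{\boldsymbol u}$ with $\hat{\boldsymbol u}=\mathbb E[\boldsymbol u\mid Y]$. It has mean zero, and
$$\mathbb Ef^2=\mathbb E[fX]=\mathbb E[FX]\le(72\epsilon\,\mathbb Ef^2\,\mathbb EX^2)^{1/2}.$$
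So $\mathbb Ef^2\le72\epsilon\,\mathbb EX^2$. Averaging over $\boldsymbol\lambda\sim p$ with (5), we obtain
$$\mathbb E(\boldsymbol\lambda^\top\hat{\boldsymbol u})^2\le504\,\epsilon V.\tag{7}$$

**Step 5: bound the regret.** Draw the reward sequence of each arm in advance, and let $X_t=\boldsymbol\lambda_t^\top\boldsymbol u$. Let $I_t$ indicate that round $t$ is one of the first $n_0$ pulls of arm 2. Let $t_*$ be the round of the $n_0$-th pull, or $n$ if there is none. Discarding the nonnegative regret after $t_*$, the Bayesian regret $\rho$ satisfies
$$\frac\rho b\ge\mathbb E\Big[\sum_{t\le t_*}(X_t-\tau)_+-\sum_{t\le n}I_t(X_t-\tau)\Big].$$
The indicator $I_t$ depends on $\boldsymbol u$ only through the first $n_0$ rewards of arm 2. Hence, by (7),
$$\mathbb E[I_tX_t]=\mathbb E[I_t\boldsymbol\lambda_t^\top\hat{\boldsymbol u}]\le\frac\tau2\mathbb EI_t+\frac{252\,\epsilon V}\tau.$$
Let $J=\#\{t\le n:X_t\ge2\tau\}$. Either $\sum_tI_t=n_0$ or $t_*=n$, so
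$$\frac\rho b\ge\frac\tau2\,\mathbb E\min\{n_0,J\}-\frac{252\,\epsilon nV}\tau.$$

A binomial median is at least the floor of its mean. So with probability at least $1/2$, at least $n_0$ rounds have $\boldsymbol\lambda_t\in\Lambda_0$. Applying (6) to the first $n_0$ of them gives $\mathbb E\min\{n_0,J\}\ge c_0n_0/2$. By (4), $nV\le288\,\ell\tau^2n_0$. For small enough $c_1$, it follows that
$$\rho\ge c_0b\tau n_0/8\gtrsim v\sqrt{nV}/\ell.$$
Lemma 3 and (3) now give $\mathcal R_T\gtrsim v\sqrt{sVPT}/\ell\ge\ell^{-3/2}v\sqrt{\Gamma PT}$.

### B.3 The Terms with a Factor $\sqrt K$

**Lemma 4.** *Let $\mathcal U$ be a distribution on $\{0,1\}^m$, and let $n_0\ge0$ be an integer with $n\ge80(n_0+1)$. Assume that:*

- *$\Pr_{\boldsymbol\lambda}(\boldsymbol\lambda^\top\boldsymbol u\ge2\tau)\ge1/e$ for every $\boldsymbol u$ in the support of $\mathcal U$;*
- *the laws of $n_0$ rewards of an arm under $\boldsymbol u=\mathbf 0$ and under $\boldsymbol u\sim\mathcal U$ are within total variation $1/8$.*

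*Consider the prior that, with probability $\omega\le1/2$, gives $\boldsymbol u\sim\mathcal U$ to one uniformly random arm $a\ge2$, and otherwise has no spikes. It forces $\rho\gtrsim b\tau\min\{K(n_0+1),\omega n\}$.*

*Proof.* Let $E_a$ be the event that arm $a$ is pulled more than $n_0$ times. It depends on that arm only through its first $n_0$ rewards. If the average probability of $E_a$ without spikes is at least $1/2$, then the regret without spikes is at least $b\tau(n_0+1)(K-1)/2$.

Otherwise, given that there is a spiked arm, it is pulled at most $n_0$ times with probability at least $3/8$. By Hoeffding's inequality, with probability at least $7/8$, at least $n/4$ rounds have $\boldsymbol\lambda_t^\top\boldsymbol u\ge2\tau$. With probability at least $1/4$ both events occur, and the regret is then at least $b\tau(n/4-n_0)\ge b\tau n/5$. ∎

**The noise-free term.** Take $\boldsymbol u=\mathbf 1$, $\tau=1/2$, $b=1/4$, $n_0=0$, $s=\lceil\sqrt{T/(KP)}\rceil$, and $\omega=1/s$. Then $n\asymp sK$, so $\rho\gtrsim K$. Lemma 3 gives $\mathcal R_T\gtrsim sPK\ge\sqrt{KPT}$.

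**The log-concave term.** Sort $\bar{\boldsymbol\lambda}$ in decreasing order, and choose an integer $s\le\sqrt m$ that maximizes $s^3\bar\lambda_{s^2}^2$. Comparing with $\lfloor\sqrt j\rfloor$ shows that $j^{3/2}\bar\lambda_j^2\le8s^3\bar\lambda_{s^2}^2$ for all $j$. By Proposition 1, $s^3\bar\lambda_{s^2}^2\gtrsim\Gamma/\ell$.

Split the first $s^2$ objectives into $s$ groups of size $s$. Let $\boldsymbol u$ select one objective from each group, uniformly and independently. Set
$$\tau=s\bar\lambda_{s^2}/2,\qquad\omega=1/2,\qquad n_0=\lfloor n/(80K)\rfloor,\qquad b=v/\sqrt{20n_0}.$$
The condition on $T$ gives $n_0\ge1$ and $b\le1/4$.

A log-concave real variable is at least its mean with probability at least $1/e$ [Lovász and Vempala, 2007]. Since $\bar{\boldsymbol\lambda}^\top\boldsymbol u\ge2\tau$, the first hypothesis of Lemma 4 holds. For the second, let $\boldsymbol u'$ be an independent copy of $\boldsymbol u$. The $\chi^2$ divergence equals
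$$\mathbb E\exp(\boldsymbol u^\top\boldsymbol u'/20)-1=\Big(1+\frac{e^{1/20}-1}s\Big)^s-1<\frac1{16},$$
so the total variation is at most $1/8$. Thus $\rho\gtrsim b\tau n\gtrsim v\tau\sqrt{Kn}$, and Lemma 3 gives
$$\mathcal R_T\gtrsim v\sqrt{s\tau^2KPT}\gtrsim\ell^{-1/2}v\sqrt{\Gamma KPT}.$$
This completes the proof of Theorem 3. ∎

### B.4 Proof of Theorem 4

Use $P$ blocks of $m$ contexts, and show each context $n=\lceil4v^2\rceil$ times during the first $nmP\le T$ rounds. We count only these rounds. Let $b=v/\sqrt n\le1/2$ and start with all means equal to $1/2$. Independently in each block, with probability $1/2$, raise all objectives by $b$ at one uniformly chosen context. Placing $k$ blocks on each circle in B.1 shows that these functions belong to $\mathcal G$.

Fix a block and condition on the means in the other blocks. Average the $n$ predictions for objective $i$ at context $j$, and write the result as $\frac12+bU_j^i$. Put $S_j=\sum_i\bar\lambda_iU_j^i$. Since $\|\boldsymbol e\|_{\mathbf M}^2\ge(\bar{\boldsymbol\lambda}^\top\boldsymbol e)^2$, Jensen's inequality bounds the loss in this block below by
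$$v^2\sum_j\big(S_j-\mathbf 1\{j\text{ is raised}\}\big)^2.$$
Let $\mathbb E_0$ refer to the case with no raised context and $\mathbb E_j$ to the case where $j$ is raised. If $\sum_j\mathbb E_0S_j^2\ge1/100$, the Bayesian loss in the block is at least $v^2/200$.

Otherwise, at least half of the contexts satisfy $\mathbb E_0S_j^2\le1/(50m)$. For the data of one objective, the $\chi^2$ divergence between the two cases is $e-1$. Hence $|\mathbb E_jU_j^i-\mathbb E_0U_j^i|\le\sqrt{(e-1)\operatorname{Var}_0U_j^i}$. Under $\mathbb E_0$, separate training makes the $U_j^i$ independent across $i$. By Cauchy–Schwarz, each of these contexts satisfies
$$|\mathbb E_jS_j|\le|\mathbb E_0S_j|+\sqrt{(e-1)m\operatorname{Var}_0S_j}\le\frac{1+\sqrt{e-1}}{\sqrt{50}}<\frac12.$$
The Bayesian loss in the block is then at least $v^2/16$. Summing over the $P$ blocks proves the theorem. ∎

## C Proof of Proposition 1

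As a maximum of linear functions of $p$, $\Gamma$ is convex.

**Part 1.** The lower bounds follow from $\mathbf C=\mathbf I$ and $\mathbf C=\mathbf 1\mathbf 1^\top/\sqrt m$. The upper bounds follow from Cauchy–Schwarz and $\|\mathbf M_i\|_2\le\|\mathbf M_i\|_1=\bar\lambda_i$.

**Part 2.** For $m\ge2$, the off-diagonal entries of $\mathbf M$ are equal and at most $1/(m(m-1))$. Hence $\sum_i\|\mathbf M_i\|_2\le\operatorname{tr}\mathbf M+(m-1)^{-1/2}$, and Part 1 applies.

**Part 3.** Let $S=\sum_j\sqrt j\,\bar\lambda_j^2$. A nonnegative log-concave variable satisfies $\mathbb EX^2\le2(\mathbb EX)^2$ [Karlin *et al.*, 1961], so $0\le M_{ij}\le2\bar\lambda_i\bar\lambda_j$. For any feasible $\mathbf C$, symmetry and two applications of Cauchy–Schwarz give
$$\langle\mathbf M,\mathbf C\rangle\le4\sum_i\bar\lambda_i\Big(\sum_{j\ge i}\bar\lambda_j^2\Big)^{1/2}\le4\sqrt S\,\Big(\sum_ii^{-1/2}\sum_{j\ge i}\bar\lambda_j^2\Big)^{1/2}\le4\sqrt2\,S.$$

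Conversely, let $\mathbf C$ be block diagonal, with all entries equal to $2^{-r/2}$ on the block $J_r=[2^r,2^{r+1})\cap[m]$ for $r\ge0$. It is feasible and positive semidefinite, so
$$\Gamma\ge\bar{\boldsymbol\lambda}^\top\mathbf C\bar{\boldsymbol\lambda}=\sum_r2^{-r/2}\Big(\sum_{j\in J_r}\bar\lambda_j\Big)^2.$$
By monotonicity of $\bar\lambda_j$, the $r$-th term is at least $\frac14\sum_{j\in J_{r+1}}\sqrt j\,\bar\lambda_j^2$. The term $r=0$ equals $\bar\lambda_1^2$. Therefore $S\le5\Gamma$.

Finally, $j\bar\lambda_j^{4/3}\le\|\bar{\boldsymbol\lambda}\|_{4/3}^{4/3}$ gives $S\le\|\bar{\boldsymbol\lambda}\|_{4/3}^2$. Hölder's inequality gives $\|\bar{\boldsymbol\lambda}\|_{4/3}^2\le S(\sum_j1/j)^{1/2}\le S\sqrt\ell$. ∎
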